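\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\PP{\mathbb{P}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\y{\mathbf{y}}
\def\la{\langle}
\def\ra{\rangle}
\def\td{\operatorname{td}}
\def\Sep{\operatorname{Sep}}

\begin{document}
\title{The truncated moment problem for generic atoms\\ on real algebraic manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many atoms in general position a measure needs for its truncated moment sequence to lie in the interior of the moment cone, that is, for the maximum entropy problem to be solvable. Let $\M$ be a compact, nonsingular, irreducible real algebraic set of dimension $n\geq1$, and let $N$ be the number of independent moments of degree at most $D$. For all sufficiently large $D$, we prove that almost every $m$-tuple of atoms gives an interior sequence if and only if $m\geq N/(n+1)$. For each smaller $m$, a nonempty open set of $m$-tuples consists of zero sets of nonnegative polynomials. For the closure of an open subset of $\R^n$ we find the exact threshold in every even degree. The argument applies to any $(2n+3)$-jet ample space of polynomial functions on $\M$ that has dimension $N$ and contains the constants. For $m<N/(n+1)-n/2+1$, it reduces the existence of an open set of such zero sets, with nondegenerate and independent zeros, to a condition of linear algebra in which positivity does not appear.
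{\bf Subject class:} 44A60 14P05 14N07 52A20
\end{abstract}

\section{Introduction}

Let $\K\subseteq\R^n$ be closed, and consider the convex cone of sequences of moments, of degree at most $2d$, of measures on $\K$. We look for the least $m$ such that the sequence
\[y_\alpha\,=\,\sum_{i=1}^m c_i\,s_i^\alpha,\qquad |\alpha|\leq 2d,\quad c_i>0,\]
is an interior point of this cone for almost every $S=(s_1,\ldots,s_m)\in\K^m$. We call this number the {\it interior threshold}. The weights play no role, because $\y$ is a boundary point exactly when some nonzero polynomial that is nonnegative on $\K$ vanishes on $S$. The same question arises for moments on a sphere, a torus, a rotation group, or any other real algebraic manifold.

{\bf Background:} When $\K$ is the closure of an open set, Blekherman and Lasserre \cite{BL} proved that $\y$ is an interior point if and only if a maximum entropy problem has a finite value. In that case $\y$ is represented by a density $e^p$, with $p$ a polynomial (after homogenization if $\K$ is unbounded). For compact $\K$, the interior threshold is therefore the sample size from which the maximum likelihood estimator in this exponential family exists with probability one \cite[Chapter 9]{BN}. Sufficient sample sizes for such families go back at least to Crain \cite{crain}.

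The published bounds that we know of are far apart. Put $N=\binom{n+2d}{n}$. Any $m<\binom{n+d}{n}$ points are zeros of a square, so the threshold is at least $\binom{n+d}{n}$. Building on Hilbert's method \cite{reznick}, Blekherman, Iliman and Kubitzke \cite{BIK} showed that $m\leq\binom{n+d}{n}-n-1$ generic points form the zero set of a sum of squares with nondegenerate zeros, and they deduced the dimensions of the corresponding faces. In the other direction, a nonnegative polynomial is singular at its zeros. The theorem of Alexander and Hirschowitz \cite{AH95} then bounds the threshold by $\lceil N/(n+1)\rceil$, with a few exceptions. As $d\to\infty$, the ratio of the two bounds tends to $2^n/(n+1)$. Between them no nonzero sum of squares vanishes on generic $S$, so there is none to perturb.

There is no formal reason for the algebraic bound to be attained. Counting parameters produces a polynomial with $m$ singular points, but says nothing about its sign. For Gaussian graphical models the analogous bound is due to Uhler \cite{uhler}, and Blekherman and Sinn \cite{BS} showed that it can be far from sharp. For other varieties, Ranestad and Sturmfels \cite{RS} listed the hypersurfaces that may bound the convex hull, and Baldi, Blekherman and Sinn \cite{BBS} studied moment cones of curves.

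{\bf Contribution:} We show that the algebraic bound is attained in wide generality. Let $\M$ be any compact, nonsingular, irreducible real algebraic set of dimension $n\geq1$, and let $N$ be the dimension of the space of polynomial functions of degree at most $D$ on $\M$. For all sufficiently large $D$, the interior threshold is exactly
\[\left\lceil \frac{N}{n+1}\right\rceil\]
(Theorem \ref{thM}). For each $m<N/(n+1)$ there is a nonempty open set of $m$-atomic measures, each of which is the only positive measure on $\M$ with its moments. Such a measure has $(n+1)m$ parameters, so positivity can replace prior knowledge of sparsity right up to the parameter count.

For the closure of an open subset of $\R^n$, no lower bound on the degree is needed. The threshold equals the generic Waring rank of forms of degree $2d$ in $n+1$ variables, for all $n$ and $d$ (Theorem \ref{thK}). For instance, there is an open set of $20$-tuples in $\R^3$ that are zero sets of nonnegative sextics, although no cubic passes through $20$ general points.

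Behind both results is an argument for an abstract conical hull, in the spirit of \cite[Section 2]{BL}. Let $V$ be a $(2n+3)$-jet ample space of polynomial functions on $\M$ that contains the constants and has dimension $N$, and let $m<N/(n+1)-n/2+1$. Suppose that $m$ generic double points impose independent conditions on $V$ and are nondegenerate singular points of some element of $V$. Then, for a nonempty open set of $m$-tuples, such an element can be chosen nonnegative on all of $\M$ (Theorem \ref{thabs}). The bound on $m$ is automatic for curves and surfaces; we do not know whether it can be dropped in general. Without any ampleness assumption the statement fails, even for curves. All our results concern the existence of open sets, and we do not estimate their measure.

The proof adds one zero at a time. We move inside the face of nonnegative functions vanishing on $S$ until a new zero appears. The difficulty is that the new zero might be confined to a subvariety depending on $S$. We show that this would force a generic element of $V$ with $m+1$ generic singular points to be singular along a curve.

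Several tools are borrowed. Differentiating a family of singular hypersurfaces goes back to Terracini, and our use of it is modelled on Chiantini and Ciliberto \cite{CC}. One step adapts Kuiper's bound on the codimension of tight immersions \cite{kuiper}. The specializations in Section \ref{proofs} follow the Horace method of \cite{AH95,AH00}, which Mella \cite{mella} and Ballico \cite{ballico} used to control singularities.

\section{Notation, definitions and the abstract problem}

Throughout, $\M\subset\R^\nu$ is a nonempty compact, nonsingular, irreducible real algebraic set of dimension $n\geq1$, and $V$ is an $N$-dimensional space of polynomial functions on $\M$ that contains the constants. For $s\in\M$, let $\ell_s\in V^*$ be evaluation at $s$. The moment cone $C$ is the conical hull of $\{\ell_s: s\in\M\}$. Its dual is the cone $P\subset V$ of nonnegative functions. Thus $\sum c_i\ell_{s_i}$, with all $c_i>0$, is a boundary point of $C$ if and only if some nonzero $p\in P$ vanishes at every $s_i$.

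For a tuple $S=(s_1,\ldots,s_m)$ of distinct points, put
\[I_S=\{q\in V: q(s_i)=0\ \forall i\},\qquad V_S=\{q\in I_S: dq_{s_i}=0\ \forall i\}.\]
We call $S$ {\it independent} if $\dim V_S=N-(n+1)m$. Each $q\in V_S$ has a Hessian $H_{s_i}(q)$, which is a symmetric bilinear form on $T_{s_i}\M$.

Let $\Omega_m\subset\M^m$ be the set of independent tuples $S$ that are the zero set of some $p_0\in P$ with all $H_{s_i}(p_0)$ positive definite. If $S'$ is close to $S$ and $q\in V_{S'}$ is close to $p_0$, then $q$ is strictly convex in fixed coordinate balls around the $s_i$ and is positive outside them. Since $V_{S'}$ varies continuously near an independent tuple, $\Omega_m$ is open. Also, $p_0$ is an interior point of $P\cap V_S$ in $V_S$. The set $\Omega_0$ consists of the empty tuple, with $p_0=1$.

{\bf Generic points.} Fix a countable field $\F\subset\R$ over which the ideal of $\M$ and a basis of $V$ are defined. We identify elements of $V$ with their coordinates in this basis. For finite tuples $a,b$, let $\td(a/b)$ be the transcendence degree of $\F(a,b)$ over $\F(b)$, and let $\td(a)$ be that of $\F(a)$ over $\F$. A tuple $S\in\M^m$ is {\it generic} if $\td(S)=nm$. Almost every tuple is generic. Since the complexification of $\M$ is irreducible, any two generic tuples are conjugate under $\operatorname{Aut}(\C/\F)$.

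The letter $\delta$ always denotes an $\F$-linear derivation of $\R$, acting coordinatewise. We use the following standard fact \cite[Chapter VIII, \S5]{lang}. The real vector space
\[\{\delta a:\ \delta b=0\}\]
has dimension $\td(a/b)$. It is the tangent space at $a$ to the smallest variety over $\F(b)$ containing $a$, and this variety is nonsingular at $a$.

Near any point of $\M$ we take $n$ of the ambient coordinates as local coordinates. If $q\in V$ satisfies $q(z)=0$ and $dq_z=0$, the chain rule gives
\begin{equation}\label{chain}
(\delta q)(z)=0,\qquad d(\delta q)_z=-H_z(q)(\delta z,\,\cdot\,).
\end{equation}
In particular, $\td(z/q)=0$ if $H_z(q)$ is nondegenerate.

For generic $S$, the functions $\Delta_i(q)=\det H_{s_i}(q)$ are forms of degree $n$ on $V_S$. We call $m$ {\it admissible} if $S$ is independent and the $\Delta_i$ are nonzero. We call $m$ {\it separated} if, in addition, the $\Delta_i$ are pairwise coprime. Neither property depends on the generic tuple or involves positivity. Both pass from $m$ to smaller integers. Admissibility is closely related to the absence of weak defectivity in \cite{CC}.

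{\bf Regularity.} The space $V$ is {\it $k$-jet ample} if jets of orders $o_1,o_2,\ldots$ at distinct points of $\M$ can be prescribed arbitrarily whenever $\sum(o_i+1)\leq k+1$. By Hermite interpolation, the polynomials of degree at most $D$ are $D$-jet ample. We need two conditions, both of which follow from $(2n+3)$-jet ampleness.
\begin{itemize}
\item[(R1)] $V$ is $4$-jet ample.
\item[(R2)] Let $p\in P$ have finitely many zeros. If $S'$ is a generic tuple of at most $n+1$ zeros of $p$, and $x$ is another zero, then $(S',x)$ is independent.
\end{itemize}
We also use the following alternative for an integer $m\geq0$:
\begin{equation}\label{alt}
m\text{ is separated,}\qquad\text{or}\qquad m\geq n+2\ \text{ and }\ N-(n+1)m>\tbinom{n+1}{2}.
\end{equation}

The next two lemmas are proved in Section \ref{proofs}. The first produces a new zero. The second says that any dependence created by this zero involves many points.

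\begin{lemma}\label{newzero}
Assume {\rm (R1)} and \eqref{alt}. Let $S\in\Omega_m$ be generic, with $\dim V_S\geq n+2$. Then there is $p\in P$ whose zero set is a tuple $Z=(S,x)$ of $m+1$ points, whose Hessians at these points are positive definite, and for which
\begin{equation}\label{full}
\{\delta p\}=I_Z,\qquad \dim I_Z=N-m-1.
\end{equation}
\end{lemma}

Write $Z=(z_1,\ldots,z_{m+1})$, and put
\[E=\bigoplus_{i=1}^{m+1}T_{z_i}\M,\qquad R=\Big\{t\in E:\ \sum_i dg_{z_i}(t_i)=0\ \ \forall g\in I_Z\Big\}.\]
Then $\dim V_Z=N-(n+1)(m+1)+\dim R$, so $Z$ is independent if and only if $R=0$.

\begin{lemma}\label{long}
In the situation of Lemma \ref{newzero}, assume also {\rm (R2)}. Then $\dim R\leq n$, and every nonzero $t\in R$ has at least $n+2$ nonzero components $t_i$.
\end{lemma}

We can now carry out the inductive step.

\begin{thm}\label{step}
Assume {\rm (R1)}, {\rm (R2)} and \eqref{alt}. If $\Omega_m\neq\emptyset$ and $m+1$ is admissible, then $\Omega_{m+1}\neq\emptyset$.
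\end{thm}

\begin{proof}
Put $e=N-(n+1)(m+1)$. Admissibility gives $e\geq1$. Choose a generic $S\in\Omega_m$, and take $p$ and $Z$ from Lemma \ref{newzero}. It suffices to show that $c:=\dim R$ is zero. Suppose that $c\geq1$.

{\it Step 1: the Hessians preserve $R$.} Give $E$ the inner product $\la a,b\ra=\sum_iH_{z_i}(p)(a_i,b_i)$. For $q\in V_Z$, define a self-adjoint block diagonal operator $A_q$ on $E$ by $\la A_qa,b\ra=\sum_iH_{z_i}(q)(a_i,b_i)$. By \eqref{chain},
\begin{equation}\label{pair}
\delta q\in I_Z,\qquad \la A_q\,\delta Z,b\ra=-\sum_i d(\delta q)_{z_i}(b_i)\quad\forall b\in E.
\end{equation}
Let $T=\{\delta Z\}\subseteq E$. Taking $q=p$ and using \eqref{full}, we get $T^\perp=R$. In particular, $\td(Z)=n(m+1)-c$. For every $q\in V_Z$, \eqref{pair} now gives $A_qT\subseteq T$, and hence $A_qR\subseteq R$.

{\it Step 2: a function with degenerate Hessians.} Choose $t\in R$ with $\td(t/Z)=c$. The map $q\mapsto A_qt$ sends $V_Z$, of dimension $e+c$, into $R$. Its kernel therefore has dimension at least $e$. This kernel is given by the equations $H_{z_i}(q)(t_i,\cdot)=0$, so it is defined over $\F(Z,t)$. Choose $q$ in it with $\td(q/Z,t)\geq e$. Then
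\[\td(Z,t,q)\geq n(m+1)+e=N-m-1.\]
Put $E_0=\ker A_q$, $k=\dim E_0$ and $c'=\dim(E_0\cap R)$. By Lemma \ref{long}, $c'\leq n$. The space $E_0\cap R$ contains $t$ and is defined over $\F(Z,q)$, so
\[\td(Z,q)\geq N-m-1-c'.\]
On the other hand, \eqref{pair} with $b\in E_0$ imposes $k-c'$ independent conditions on $\delta q\in I_Z$. Thus $\td(q)\leq N-m-1-(k-c')$. Subtracting, we see that the space
\[\Phi=\{\delta Z:\ \delta q=0\}\ \subseteq\ E_0\cap T\]
has dimension $\td(Z/q)\geq k-2c'$.

{\it Step 3: moving the points separately.} Let $L_i=\{\delta z_i:\delta q=0\}$ and $L=\bigoplus_i L_i$. Since $A_q$ is block diagonal, $\Phi\subseteq L\subseteq E_0$. Let $\pi:E\to R$ be the orthogonal projection. It commutes with $A_q$, so $\pi L\subseteq E_0\cap R$. We claim that equality holds.

The orthogonal complement of $\pi L$ in $E_0\cap R$ is $R'=E_0\cap R\cap L^\perp$. Since $\pi\Phi=0$,
\[\dim L\ \geq\ (k-2c')+(c'-\dim R').\]
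So $R'$ has codimension at most $c'$ in $E_0\cap L^\perp$. The latter space is a direct sum of subspaces of the $T_{z_i}\M$, so it has a basis of vectors with one nonzero component each. If $R'\neq0$, then $R'$ contains a nonzero combination of at most $c'+1\leq n+1$ of these vectors. This contradicts Lemma \ref{long}, and the claim follows. In particular, there is $v\in L$ with $\pi v=t$.

Let $\Gamma_i$ be the smallest variety over $\F(q)$ containing $z_i$. Near $z_i$, its real points form a submanifold of $\M$ with tangent space $L_i$, on which $q$ and $dq$ vanish. Choose analytic arcs $z_i(\tau)$ in these submanifolds with $z_i(0)=z_i$ and $z_i'(0)=v_i$. They form an arc $Z(\tau)$ such that
\begin{equation}\label{arc}
q\in V_{Z(\tau)}\qquad\text{for all small }\tau.
\end{equation}

{\it Step 4: the arc contains generic tuples.} Choose polynomials $\phi=(\phi_1,\ldots,\phi_c)$ over $\F$ that vanish at $Z$ and whose differentials have common kernel $T$ in $E$. Then $d\phi:R\to\R^c$ is an isomorphism defined over $\F(Z)$, and $d\phi(v)=d\phi(t)$. Let $\alpha$ consist of $n(m+1)-c$ coordinate functions with algebraically independent values at $Z$. Let $\beta$ consist of $e$ coordinates of $q$ that are algebraically independent over $\F(Z,t)$. The numbers $\alpha(Z),d\phi(t),\beta$ are then algebraically independent over $\F$.

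Let $Q(\alpha,\phi,\beta)$ be a nonzero polynomial over $\F$ in these three groups of variables, and let $Q_j$ be its part of lowest degree $j$ in the second group. Then
\[Q\big(\alpha(Z(\tau)),\phi(Z(\tau)),\beta\big)=\tau^j\,Q_j\big(\alpha(Z),d\phi(t),\beta\big)+O(\tau^{j+1})\]
is a nonzero analytic function of $\tau$. There are only countably many $Q$. Hence, for all but countably many small $\tau$, the tuple $Z(\tau)$ is generic and $\td(q/Z(\tau))\geq e$.

For such $\tau$, admissibility gives $\dim V_{Z(\tau)}=e$. So $q$ lies in no proper subvariety of $V_{Z(\tau)}$ defined over $\F(Z(\tau))$. By admissibility again, all Hessians of $q$ at $Z(\tau)$ are nondegenerate. But \eqref{arc} shows that $z_i'(\tau)$ lies in the kernel of the $i$th Hessian, and $Z'(\tau)\neq0$ for small $\tau$ because $v\neq0$. This contradiction proves that $c=0$.
\end{proof}

\begin{thm}\label{thabs}
Let $V$ be $(2n+3)$-jet ample, and let $m<\frac{N}{n+1}-\frac n2+1$. Then $\Omega_m\neq\emptyset$ if and only if $m$ is admissible. For $n\leq2$, the equivalence holds for every $m$.
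\end{thm}

\begin{proof}
If $\Omega_m$ is nonempty, it contains a generic tuple, so $m$ is admissible. Conversely, let $m$ be admissible and let $0\leq j<m$. Then $j+1$ is admissible and $N-(n+1)j>\binom{n+1}{2}$. If $j\leq n+1$, jet ampleness lets us prescribe any two of the Hessians of an element of $V_S$, where $|S|=j$, so $j$ is separated. Thus \eqref{alt} holds for every $j<m$, and we apply Theorem \ref{step} repeatedly, starting from $\Omega_0$. Finally, an admissible $m$ satisfies $m<N/(n+1)$, which implies the stated bound when $n\leq2$.
\end{proof}

Some regularity assumption is necessary. For $\nu\geq4$, let $V$ be the space of affine functions on the curve
\[\M=\{x\in\R^\nu:\ x_1^2+x_2^2=1,\quad x_i^2=x_1^2+i\ \ (3\leq i\leq\nu)\}.\]
This curve is compact and nonsingular. With $w=x_1^2$, it is irreducible because $w,1-w,w+3,\ldots,w+\nu$ are independent modulo squares in $\C(w)^\times$. As on any irreducible curve, every $m<N/2$ is admissible (see the proof of Lemma \ref{large}). But the maximum of a nonzero linear function $\sum a_ix_i$ over the points with a given $w$ is
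\[|a_1|\sqrt w+|a_2|\sqrt{1-w}+\sum_{i\geq3}|a_i|\sqrt{w+i},\]
which is strictly concave in $w$. Two points with different values of $w$ therefore never lie on a proper face. The interior threshold is $2$, while the algebraic bound is $\lceil(\nu+1)/2\rceil$.

\section{Moment Cones}

To reach the exact threshold for polynomial moments, we have to verify admissibility and separation up to the last possible value of $m$. These are statements about complex hypersurfaces.

\subsection{The truncated moment problem on a compact algebraic manifold.}

Let $V$ consist of all polynomial functions of degree at most $D$ on $\M$. We use the asymptotic theorem of Alexander and Hirschowitz \cite[Theorem 1.1]{AH00} in the following form.

\begin{quote}
Let $X$ be a reduced and irreducible complex projective variety. For all sufficiently large $D$, and every general union of points of multiplicity at most $3$, the restriction map from $H^0(X,\mathcal O(D))$ to this union is injective or surjective.
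\end{quote}

Take for $X$ the complex projective closure of $\M$. For large $D$, we have $V\otimes\C=H^0(X,\mathcal O(D))$. Hence $V_S=0$ whenever $S$ is generic and $m\geq N/(n+1)$, and then no nonzero element of $P$ vanishes on $S$. For smaller $m$ we prove the following in Section \ref{proofs}.

\begin{lemma}\label{large}
For all sufficiently large $D$, an integer $m\geq0$ is admissible if $N-(n+1)m\geq1$, and is separated if $N-(n+1)m\geq2$.
\end{lemma}

Conditions (R1) and (R2) hold once $D\geq2n+3$. So, for large $D$, Theorem \ref{step} applies at every step with $m+1<N/(n+1)$. If $S\in\Omega_m$ is the zero set of $p_0$, then a measure with the same moments as a measure on $S$ integrates $p_0$ to zero. It is therefore supported on $S$, and independence determines its weights. This gives our main result.

\begin{thm}\label{thM}
Let $\M$ be a nonempty compact, nonsingular, irreducible real algebraic set of dimension $n\geq1$. There is $D_0=D_0(\M)$ with the following property. Let $D\geq D_0$, let $N$ be the dimension of the space of polynomial functions of degree at most $D$ on $\M$, and let $C$ be the corresponding moment cone.
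\begin{itemize}
\item[(i)] If $m<N/(n+1)$, then $\Omega_m$ is a nonempty open subset of $\M^m$. For $S\in\Omega_m$, the moments of any positive measure on $S$ lie on the boundary of $C$ and have no other representing measure.
\item[(ii)] If $m\geq N/(n+1)$, then for almost every $S\in\M^m$ and all $c_i>0$, the point $\sum c_i\ell_{s_i}$ lies in the interior of $C$.
\end{itemize}
Thus the interior threshold is $\lceil N/(n+1)\rceil$.
\end{thm}

Consider, for such $D$, the densities on $\M$ proportional to $e^p$ with $\deg p\leq D$, and $m$ independent observations from a positive density. The theorem says that the maximum likelihood estimator exists almost surely if and only if $m\geq N/(n+1)$.

\subsection{The truncated $\K$-moment problem in $\R^n$.}

As in \cite{BL}, we homogenize. Identify $\R\PP^n$ with the set $\M$ of orthogonal projections of rank one in $\R^{n+1}$. The polynomial functions of degree at most $d$ on $\M$ are the quotients $p(x)/\|x\|^{2d}$, where $p$ is a form of degree $D=2d$. Put
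\[N_{n,D}=\binom{n+D}{n},\qquad \rho_{n,D}=\frac{N_{n,D}}{n+1}.\]
We use two known results on forms of degree $D$ and a general $m$-tuple $S$ in $\PP^n$.
\begin{itemize}
\item[(AH)] For $D\geq3$, we have $\dim V_S=\max\{0,N_{n,D}-(n+1)m\}$, except that $\dim V_S=1$ for $(n,D,m)=(2,4,5)$, $(3,4,9)$, $(4,4,14)$ and $(4,3,7)$. See \cite{AH95,BO}.
\item[(W)] For $n\geq2$, $D\geq4$ and $m<\rho_{n,D}$, a general element of $V_S$ has ordinary double points at $S$, except for $(n,D,m)=(2,6,9)$ and $(3,4,8)$. In these two cases every element of $V_S$ is singular along a curve through $S$. See \cite{ballico}, \cite[Theorem 1.4]{CC} and the summary in \cite[Section 1]{COV}.
\end{itemize}
These results settle admissibility. Separation is proved in Section \ref{proofs}.

\begin{lemma}\label{sep}
For forms of degree $D\geq4$ on $\PP^n$, with $n\geq2$, every $m$ with $2\leq m<\rho_{n,D}-1$ is separated, except possibly for $(n,D,m)=(3,4,7)$.
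\end{lemma}

Let $D=2d\geq4$, so that (R1) holds. To check (R2), note that the points of $S'$ are linearly independent, so we may take them to be coordinate points. They form an independent tuple. It suffices to find a form of degree less than $D$ that is singular on $S'$ and nonzero at $x$, since its multiples then have arbitrary $1$-jets at $x$.

If $x$ is outside the span of $S'$, take the square of a suitable linear form. If $x$ has three nonzero coordinates, take the product of these coordinates. Otherwise $x$ lies on a line through two points of $S'$, with nonzero coordinates $x_i$ and $x_j$. For $D\geq6$, take $x_i^2x_j^2$. For $D=4$ this case does not occur: $p$ would have three double zeros on the line, and so would vanish on it. Theorem \ref{step} now yields the following.

\begin{thm}\label{thP}
Let $n\geq2$ and $d\geq2$. For forms of degree $2d$ on $\R\PP^n$, the open set $\Omega_m$ is nonempty if and only if $m<\rho_{n,2d}$ and $(n,2d,m)\neq(2,6,9),(3,4,8)$.
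\end{thm}

Let $g=g(n,2d)$ be the generic Waring rank, that is, the least $m$ with $V_S=0$ for general $S$. Explicitly, $g=\lceil\rho_{n,2d}\rceil$, except that $g=n+1$ for $d=1$, and $g=6,10,15$ for $d=2$ and $n=2,3,4$.

\begin{thm}\label{thK}
Let $n,d\geq1$, and let $\K\subseteq\R^n$ be the closure of a nonempty open set, bounded or not. The interior threshold for moments of degree at most $2d$ on $\K$ is $g(n,2d)$.
\end{thm}

\begin{proof}
Almost every point of $\K$ is a Lebesgue density point. If a polynomial is nonnegative on $\K$ and vanishes at such a point, its gradient vanishes there too. So the threshold is at most $g$.

For the converse, it suffices to find a nonempty open set of $(g-1)$-tuples in $\K$, on each of which a nonzero, globally nonnegative polynomial vanishes. Suppose first that $n=1$, or $d=1$, or $d=2$ and $n\leq4$, or $(n,d)=(2,3)$. Then $g=\binom{n+d}{n}$ and squares suffice. In all other cases, Theorem \ref{thP} gives $\Omega_{g-1}\neq\emptyset$. This set is open and invariant under projective transformations. It therefore contains a tuple in $\R^n$, which an affine contraction moves into the interior of $\K$.
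\end{proof}

\subsection{Polynomial criteria.}

These results constrain any solution of the moment problem by finitely many inequalities.

\begin{cor}
In the setting of Theorem \ref{thM} or Theorem \ref{thK}, let $g$ be the interior threshold. Suppose that the moment cone, or its interior, is described by a Boolean combination of sign conditions on finitely many nonzero polynomials on $V^*$. Then one of these polynomials vanishes at every linear combination of $g-1$ point evaluations. Its degree is at least $g$.
\end{cor}

\begin{proof}
The product of the polynomials vanishes on the boundary of the cone. It therefore vanishes at $\sum_{i=1}^{g-1}c_i\ell_{s_i}$ for a nonempty open set of pairs $(c,S)$. By irreducibility, one factor vanishes for all $(c,S)$, and so does each of its homogeneous parts. A part of degree less than $g$ then has zero polarization, because the $\ell_s$ span $V^*$.
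\end{proof}

So every such criterion contains an equation of the last proper secant variety. When that variety is a hypersurface, the same argument shows that it is a component of the Zariski closure of the boundary of the cone.

\section{Proofs of Lemmas}\label{proofs}

\begin{proof}[Proof of Lemma \ref{newzero}]
Let $p_0$ be as in the definition of $\Omega_m$. The cone $F=P\cap V_S$ is closed and pointed, and has nonempty interior in $V_S$. Its boundary is locally a graph in suitable linear coordinates defined over $\F(S)$. Hence the boundary points $p$ with
\begin{equation}\label{tdp}
\td(p/S)\geq\dim V_S-1,\qquad\text{equivalently}\qquad \td(S,p)\geq N-m-1,
\end{equation}
are dense in $\partial F$.

{\it We can choose such a $p$ with at most one degenerate Hessian at $S$.} If $m$ is separated, this follows at once from \eqref{tdp}. Assume the second alternative in \eqref{alt}. Let $G$ be an irreducible complex hypersurface in $V_S\otimes\C$, and let $j$ be the number of forms $\Delta_i$ that vanish on it. Every permutation of $S$ is induced by an element of $\operatorname{Aut}(\C/\F)$. So every set of $j$ indices arises in this way from a conjugate of $G$. If $2\leq j\leq m-1$, then $\Delta_1$ has at least $\binom{m-1}{j-1}\geq m-1>n$ distinct irreducible factors, which exceeds its degree. Thus an irreducible factor of two of the $\Delta_i$ divides all of them.

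Since $\dim V_S>\binom{n+1}{2}$, there is a nonzero $q\in V_S$ with $H_{s_1}(q)=0$. The line $p_0+\R q$ meets $\partial F$, and $\Delta_1\neq0$ along it. We may therefore choose $p\in\partial F$ satisfying \eqref{tdp} and $\Delta_1(p)\neq0$. If two of the $\Delta_i$ vanished at $p$, then by \eqref{tdp} they would have a common irreducible factor vanishing at $p$. This factor would divide $\Delta_1$, a contradiction.

{\it No Hessian of $p$ at $S$ is degenerate.} Suppose that exactly one is, and renumber so that it is at $s_1$. The other $s_i$ are algebraic over $\F(p)$, so \eqref{tdp} gives
\begin{equation}\label{low}
\td(p/s_1)\geq N-m-n-1.
\end{equation}
Expand $p=p_2+p_3+\cdots$ in local coordinates centered at $s_1$. Since $p\geq0$, the cubic $p_3$ vanishes on the kernel of $p_2$. Take a nonzero $v$ in this kernel. Then $\nabla p_3(v)$ annihilates the kernel, so $\nabla p_2(v')=-\nabla p_3(v)$ for some $v'$. Along $\gamma(\tau)=\tau v+\tau^2v'$ we have
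\[\nabla p(\gamma(\tau))=O(\tau^3),\qquad p(\gamma(\tau))=O(\tau^4).\]
Let $\delta s_1=0$, and apply $\delta$ to the coefficients of the second series. Since $\delta\gamma=O(\tau)$, we obtain $(\delta p)(\gamma(\tau))=O(\tau^4)$. By \eqref{chain}, $\delta p$ also has zero gradient at $s_1$. Together these are $n+3$ independent conditions on its $3$-jet at $s_1$. In addition, $\delta p$ vanishes at $s_2,\ldots,s_m$.

All these conditions are independent on $V$. Indeed, by (R1) the $3$-jet at $s_1$ can be prescribed. The points $s_2,\ldots,s_m$ are generic over $\F(s_1)$, so they impose independent conditions on the functions with zero $3$-jet, provided that $m-1\leq N-\binom{n+3}{3}$. We have $m+1<N/(n+1)$ and $N\geq\binom{n+4}{4}$. For $n\geq2$, the required inequality follows from
\[N-\tbinom{n+3}{3}\ \geq\ \tfrac{n}{n+4}N\ \geq\ \tfrac{N}{n+1}.\]
For $n=1$, it follows from $m-1<N/2-2\leq N-4$. Hence $\td(p/s_1)\leq N-(n+3)-(m-1)$, contradicting \eqref{low}.

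{\it The new zero.} Since $p\in\partial F$ and its Hessians at $S$ are positive definite, $p$ has a zero $x\notin S$. Put $Z=(S,x)$. As $p_0(x)>0$, we have $\dim I_Z=N-m-1$. Also $\td(p)=\td(S,p)\geq N-m-1$, and $\delta p\in I_Z$ by \eqref{chain}. This proves \eqref{full}.

Suppose that $p$ has a zero $x'\notin Z$, or that $H_x(p)$ has a nonzero kernel vector $v$. Let $\lambda$ be $\ell_{x'}$ in the first case, and the functional $g\mapsto dg_x(v)$ in the second. By \eqref{chain} and \eqref{full}, $\lambda$ vanishes on $I_Z$. So
\begin{equation}\label{rel1}
\lambda=a\,\ell_x+\sum_{j\in J}a_j\ell_{s_j},\qquad a_j\neq0,
\end{equation}
for some $J\subseteq\{1,\ldots,m\}$. Let $\theta$ be $(x,x',a)$ or $(x,v,a)$, so that $\td(\theta)\leq2n+1$. If $\delta\theta=0$, differentiating \eqref{rel1} gives
\[\sum_{j\in J}\big(\delta a_j\,g(s_j)+a_j\,dg_{s_j}(\delta s_j)\big)=0\qquad\forall g\in V.\]
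Since $S$ is independent, $\delta s_j=0$ for $j\in J$. These points are therefore algebraic over $\F(\theta)$, which gives $n|J|\leq2n+1$ and $|J|\leq3$. But then \eqref{rel1} contradicts (R1). So $Z$ is the whole zero set of $p$, and $H_x(p)$ is positive definite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{long}]
For $t\in R$ there are real numbers $a_i$ such that
\begin{equation}\label{rel2}
\sum_{i=1}^{m+1}\big(a_i\,g(z_i)+dg_{z_i}(t_i)\big)=0\qquad\forall g\in V.
\end{equation}
If $t_{m+1}=0$, then $g=p_0$ gives $a_{m+1}=0$, and independence of $S$ gives $t=0$. So $R$ projects injectively to $T_x\M$, and $\dim R\leq n$.

Suppose that $t\neq0$ has at most $n+1$ nonzero components. Put
\[I=\{i\leq m:t_i\neq0\},\qquad J=\{j\leq m:t_j=0,\ a_j\neq0\}.\]
Then $|I|\leq n$. Let $\delta$ kill $x$ and all $z_i$ with $i\in I$. Differentiating \eqref{rel2} gives another relation of the same form, whose vector component at $j\in J$ is $a_j\delta z_j$. Since $S$ is generic and $\td(x)\leq n$, the tuples $(\delta z_j)_{j\in J}$ fill a space of dimension at least $n|J|-n$. On the other hand, the projection of $R$ to the components in $J$ kills $t$, so it has rank at most $n-1$. Hence $|J|\leq1$. Thus \eqref{rel2} involves only $x$ and at most $n+1$ points of $S$, contradicting (R2).
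\end{proof}

The two remaining proofs take place over $\C$, where the definitions of admissible and separated apply unchanged to forms on an irreducible projective variety. Both proofs use the following observations, with $k=1$ or $k=2$.

First, suppose that there are an independent tuple $S$ of $m\geq k$ smooth points and a $k$-dimensional subspace $W\subseteq V_S$ on which $\Delta_1,\ldots,\Delta_k$ have no common nonzero root. We call such a subspace {\it good}. Its existence is an open condition on $S$, so it holds for generic $S$. By symmetry, $m$ is then admissible if $k=1$, and separated if $k=2$.

Second, let $U$ be a space of forms singular at $s_1,\ldots,s_k$, in which the cone $\Sigma=\{\Delta_1=\cdots=\Delta_k=0\}$ has codimension $k$. Let $Y$ be an irreducible subvariety, and let $U_0\subseteq U$ consist of the forms vanishing on $Y$. Let $A$ be a set of $u$ general points of $Y$, and let $U_A\subseteq U$ consist of the forms vanishing on $A$. Then
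\begin{equation}\label{cut}
\dim U-u\geq\dim U_0+k\ \Longrightarrow\
\begin{cases}\dim U_A=\dim U-u,\\ U_A\text{ contains a good subspace.}\end{cases}
\end{equation}
Indeed, each new point lowers by one the dimension of the space, and that of every component of the cone not contained in $U_0$. So $\Sigma\cap U_A$ has codimension at least $k$ in $U_A$.

\begin{proof}[Proof of Lemma \ref{large}]
On an irreducible curve, a basis of any linear system has nonzero Wronskian. Jets at successive general points therefore impose independent conditions until the system is exhausted. If $n=1$ and $N\geq2m+k$, we can thus prescribe the Hessians at $k$ of the points, and the lemma follows.

Let $n\geq2$, and let $X$ be the complex projective closure of $\M$. Fix a hyperplane section $Y=\{h=0\}$ that is generic over $\F$. By Bertini's theorem, $Y$ is reduced and irreducible, and $X$ and $Y$ are smooth at general points of $Y$. Let $V_D$ be the space of forms of degree $D$ on $X$, and let $N_D$ be its dimension. For large $D$, restriction to $Y$ maps $V_D$ onto $H^0(Y,\mathcal O(D))$ with kernel $hV_{D-1}$. The dimension $\eta_D=N_D-N_{D-1}$ of the image is eventually a polynomial of degree $n-1$ in $D$.

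Fix $k\in\{1,2\}$. It suffices to treat the largest $m$ with $e:=N_D-(n+1)m\geq k$, so that $e\leq n+k$. Write
\[\eta_D=nu+r,\quad 0\leq r<n,\qquad m'=m-u-r.\]
Both $u$ and $m'$ tend to infinity with $D$. Choose successively generic tuples $B$ of $r$ points of $Y$, $S'=(s_1,\ldots,s_{m'})$ in $X$, and $A$ of $u$ points of $Y$. Since $h$ is generic and $r<n$, the tuple $(S',B)$ is generic in $X$.

Let $U\subseteq V_{D-1}$ consist of the forms that are singular on $S'$ and whose restriction to $Y$ is singular on $B$. We have
\[N_{D-1}-(n+1)(m'+r)=e+u-r\longrightarrow\infty.\]
By \cite{AH00}, the double points at $(S',B)$ impose independent conditions on $V_{D-1}$, even when $s_1$ and $s_2$ are given multiplicity $3$. Hence $\dim U=e+u$, and the Hessians at $s_1$ and $s_2$ can be prescribed on $U$. Moreover,
\[N_{D-2}-(n+1)m'=e+u+nr-\eta_{D-1}<0\]
for large $D$, because $u\leq\eta_D/2$. By \cite{AH00} again, $U_0=0$. So \eqref{cut} shows that $U_A$ has dimension $e$ and contains a good subspace $W$.

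Near each $b\in B$, use local coordinates $(y,h)$ on $X$, and move $b=(b,0)$ to $(b,\tau)$. Together with $S'$ and $A$, these points form an $m$-tuple $S(\tau)$, and $\dim V_{S(\tau)}\geq e$. Along some sequence $\tau\to0$, the spaces $V_{S(\tau)}$ converge to a subspace $\Lambda$. We claim that $\Lambda\subseteq hU_A$.

Let $q_\tau\in V_{S(\tau)}$ converge to $q$. Since $q_\tau$ is singular at $(b,\tau)$, we have $q_\tau(b,0)=O(\tau^2)$. An element of $H^0(Y,\mathcal O(D))$ is determined by its $1$-jets on $A$ and its values on $B$. This follows from \cite{AH00}, or from the first paragraph if $Y$ is a curve. Hence $q_\tau|_Y=O(\tau^2)$, and $q=hq'$ for some $q'\in V_{D-1}$. The form $q'$ is singular on $S'$ and vanishes on $A$ and $B$. Finally,
\[0=\nabla_yq_\tau(b,\tau)=\tau\,\nabla_y\partial_hq_\tau(b,0)+O(\tau^2),\]
so $\nabla_yq'(b,0)=0$. This proves the claim.

Comparing dimensions gives $\Lambda=hU_A$. For small $\tau$ in the sequence, $S(\tau)$ is therefore independent, and $V_{S(\tau)}$ contains a good subspace close to $hW$.
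\end{proof}

\begin{proof}[Proof of Lemma \ref{sep}]
Write $\Sep(n,D,m)$ if $m$ is separated for forms of degree $D$ on $\PP^n$.

{\it Raising the degree.} Suppose that $\Sep(n,D-1,m')$ holds, with $m'\geq2$. Let $S'$ be a general $m'$-tuple, and let $\kappa$ be the dimension of the space of forms of degree $D-2$ singular on $S'$. Let $A$ consist of $u$ general points of a hyperplane $Y=\{h=0\}$. Suppose that $A$ is independent for forms of degree $D$ on $Y$, and that
\begin{equation}\label{horace}
e:=N_{n,D-1}-(n+1)m'-u\ \geq\ \kappa+2.
\end{equation}
Then $\Sep(n,D,m'+u)$ holds. To see this, apply \eqref{cut} to the space $U$ of forms of degree $D-1$ singular on $S'$, for which $\dim U_0=\kappa$. For $S=(S',A)$, restriction of $V_S$ to $Y$ has kernel $hU_A$, of dimension $e$, and rank at most $N_{n-1,D}-nu$. So $S$ is independent, and $hU_A$ contains a good plane.

{\it Cubics.} We show that $\Sep(n,3,m')$ holds if $(n,m')=(3,2)$, or if $n\geq4$ and
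\begin{equation}\label{cubic}
0\leq m'-2<n(n+1)/6=\rho_{n-2,3}.
\end{equation}
Use coordinates $(x_1,x_2,y)$ with $y\in\C^{n-1}$. Let $s_1,s_2$ be the first two coordinate points, and let the other $m'-2$ points be general in $\{x_1=x_2=0\}$. The cubics singular at $s_1$ and $s_2$ are
\[x_1x_2\,l(y)+x_1q_1(y)+x_2q_2(y)+c(y).\]
Such a cubic is singular at the other points when $q_1$ and $q_2$ vanish there and $c$ is singular there. These conditions are independent by (AH) and \eqref{cubic}, since also $m'-2\leq\binom n2-2$ when $n\geq4$.

Choose nondegenerate quadratic forms $Q_1,Q_2$ vanishing at these points whose dual forms $Q_1^*,Q_2^*$ are coprime. For $n=3$ there are no points and this is clearly possible. For $n\geq4$, the quadrics through the points form a space of dimension at least two whose general member is nondegenerate. Any two nonproportional nondegenerate members will do, because their duals are irreducible. On the space of cubics $x_1x_2l+\lambda_1x_1Q_1+\lambda_2x_2Q_2$, the form $\Delta_i$ is a nonzero multiple of $\lambda_i^{n-2}Q_i^*(l)$. These two forms are coprime, so a good plane exists.

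{\it Quartics with $n=2,3,5$.} For $n=2$, take the three coordinate points and the plane $x_0x_1x_2\cdot\operatorname{span}(x_1,x_2)$. This gives $\Sep(2,4,3)$. For $n=3$, take $m'=2$ and $u=4$. Then $e=8$ and $\kappa=3$, which gives $\Sep(3,4,6)$. For $n=5$, take $m'=6$ and $u=13$. Then $e=7$ and $\kappa=0$, which gives $\Sep(5,4,19)$.

In all remaining cases it suffices to treat $m=\lceil\rho_{n,D}\rceil-2$. Take $u=\lfloor\rho_{n-1,D}\rfloor$ and $m'=m-u$. Then $A$ is independent by (AH). Since
\[e=\big(N_{n,D}-(n+1)m\big)-\big(N_{n-1,D}-nu\big),\]
we have $3\leq e\leq2n+2$.

{\it Quartics with $n=4$ or $n\geq6$.} Put $\sigma=\rho_{n,4}-\rho_{n-1,4}=(n+2)(n+3)/8$. Then $\sigma-2\leq m'<\sigma$. We also have
\[n-1<\sigma-2\leq n(n+1)/6,\]
where the second inequality is $(n-5)(n-6)\geq0$. So \eqref{cubic} holds, and $m'\geq n$. The latter gives $\kappa\leq1$, and \eqref{horace} follows.

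{\it Degrees $D\geq5$.} We use induction on $D$. Here
\[n-1\ \leq\ u\ \leq\ \frac{n+D-1}{nD}\,N_{n-1,D-1}\ \leq\ \frac35N_{n-1,D-1}\ \leq\ N_{n-1,D-1}-2.\]
Since $N_{n,D-1}-(n+1)m'=e+u\geq n+2$, we have $m'<\rho_{n,D-1}-1$. Since $(n+1)m'\geq N_{n,D-2}-2n>n+1$, we have $m'\geq2$. For $(n,D)=(3,5)$ we get $m'=5$, so the excluded triple does not occur. Thus $\Sep(n,D-1,m')$ holds. Finally, (AH) in degree $D-2\geq3$ gives
\[\kappa\ \leq\ \max\{1,\ e+u-N_{n-1,D-1}\}\ \leq\ e-2,\]
which is \eqref{horace}.
\end{proof}

\end{document}
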